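\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\ac}{\operatorname{absconv}}

\begin{document}

\title{A sharp threshold for the entropy of absolute convex hulls of tensors under arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van de Geer showed that, under a product measure, the absolute convex hull of the $d$-fold tensor of a dictionary obeys the same entropy bound as for $d=1$, up to logarithms. We determine when this is true under every joint distribution of the $d$ variables. Let the absolute convex hull of a bounded dictionary have uniform entropy of order $\epsilon^{-p}$. If $p\le 1$, the hull of every tensor power has the same exponent, with no further assumptions. For every $p\in(1,2)$ this can fail with two factors, and the exponent can tend to $2$ as $d$ grows. For $p<1$, and under uniform versions of van de Geer's conditions, her bound holds for all designs with the same power of the logarithm. As a consequence, the functions with bounded $q$-th order Vitali total variation have uniform entropy of exact order $\epsilon^{-1/q}\log^{d-1+1/(2q)}(1/\epsilon)$ for all $q\ge1$ and $d\ge2$.

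\medskip\noindent
{\it Keywords:} absolute convex hull, linear approximation, Schur multiplier, tensor, uniform entropy, Vitali total variation.
\end{abstract}

\section{Introduction}\label{intro}

Let $\Psi$ be a dictionary, by which we mean a non-empty set of functions from a set $\U$ to $[-1,1]$. Its $d$-fold tensor is
$$X=\Psi^{\otimes d}:=\{(u_1,\dots,u_d)\mapsto\psi_1(u_1)\cdots\psi_d(u_d):\ \psi_1,\dots,\psi_d\in\Psi\},$$
and $\F:=\ac(X)$ is the absolute convex hull. Suppose that, in $L_2(\mu)$, the dictionary has polynomial covering numbers and lies within distance $\epsilon$ of a linear space of dimension $O(\epsilon^{-W})$. Van de Geer \cite{vdG} proved that the entropy of $\F$ in $L_2(\mu\times\cdots\times\mu)$ is then at most of order
\begin{equation}\label{vdg.eq}
\epsilon^{-p}\log^{d-1+p/2}(1/\epsilon),\qquad p:=\frac{2W}{2+W}.
\end{equation}
Thus tensor models escape the curse of dimensionality. The proof takes tensors of an orthonormal basis, so it is confined to product measures and to measures comparable with them.

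We ask whether the conclusion is a property of tensors or of independent variables. We therefore take all entropies uniformly over the underlying distribution. The answer changes at $p=1$, that is, at $W=2$.

\begin{itemize}
\item For $W<2$, the bound (\ref{vdg.eq}) holds for every joint distribution, with the same logarithm (Theorem \ref{log.thm}).
\item If $\ac(\Psi)$ has uniform entropy exponent $p\le1$, then so has $\F$, for every $d$. Nothing else is required of $\Psi$ (Theorem \ref{exp.thm} and Corollary \ref{below.cor}).
\item For every $p\in(1,2)$ there is a dictionary with exponent at most $p$ for which the exponent of $\F$ tends to $2$ as $d\to\infty$ (Theorem \ref{above.thm} and Corollary \ref{threshold.cor}).
\end{itemize}

The next two examples show where the question arises.

\begin{example}
In regression, the relevant measure is the empirical distribution of the $n$ design points. If there are no ties, it has density $n^{d-1}$ on its support with respect to the product of its marginals, so (\ref{vdg.eq}) does not apply. Accordingly, the rates for Vitali total variation in \cite{FGS,KFG,OvdG} are derived for lattices, or for random designs with a bounded density. Corollary \ref{regression.cor} gives a rate for every configuration of design points.
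\end{example}

\begin{example}
Uniform entropy bounds for bounded classes are stable under sums and products, see \cite[Section 2.10]{vdVW}. They are in general not stable under taking convex hulls. Our results say that the operation $(\F_1,\F_2)\mapsto\ac(\F_1\F_2)$ preserves the bounded absolutely convex classes with exponent at most $p\in(0,2)$ if and only if $p\le1$.
\end{example}

For Lebesgue measure and classes of mixed smoothness, the logarithms are now understood. The upper bound for distribution functions is in \cite{BGL}. Bilyk, Neumayer and Ullrich \cite{BNU} proved the matching lower bound in its dual form, which is the small ball problem for the Brownian sheet. Malykhin and Temlyakov \cite{MT} deduced the exact order for periodic functions with an integrable mixed derivative. We use these lower bounds in Section \ref{vitali.sec}. Our concern is the dependence on the measure, for general dictionaries.

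In place of orthogonality we use the singular values of entrywise products of matrices. The closest precursors known to us are the following two. Schur multipliers of the Schatten class $S_p$ can be tested on matrices of rank one when $p\le1$, see \cite{AP}. In discrepancy theory, the multiplicativity of the factorization norm is used to treat products of set systems \cite{MNT}, and this corresponds to the borderline $p=1$.

\subsection{Organization of the paper}
Section \ref{notation.sec} fixes the notation, and Section \ref{links.sec} collects the links between approximation and entropy. The positive results are in Section \ref{below.sec} and the negative ones in Section \ref{above.sec}. Section \ref{vitali.sec} treats Vitali total variation, and Section \ref{conclusion.sec} states what remains open. The proofs are in Sections \ref{plinks.sec}--\ref{pvitali.sec}.

\section{Notation and definitions}\label{notation.sec}

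A \emph{design} is a probability measure $Q$ with finite support. The norm of $L_2(Q)$ is $\|\cdot\|_Q$. The projection of $f$ on a linear space $\V$ is $f^{\V}$, and the same notation is used for sets. With $\xi$ a standard Gaussian vector in $L_2(Q)$, the Gaussian width of a set $\mathcal T$ is $w_Q(\mathcal T):=\E\sup_{f\in\mathcal T}|\langle\xi,f\rangle_Q|$.

The sign $\lesssim$ denotes an inequality up to a constant. The constant may depend on $d$ and on the dictionaries, but not on $\epsilon\in(0,1/2]$, on the running indices or on the design. We write $[1:n]:=\{1,\dots,n\}$.

\begin{definition}
The uniform covering number $N(\epsilon,\Psi)$ is the supremum over all designs $Q$ of the number of balls of radius $\epsilon$ in $L_2(Q)$ needed to cover $\Psi$. The uniform entropy is $\Ent(\epsilon,\Psi):=\log N(\epsilon,\Psi)$. We say that $\Psi$ has \emph{polynomial covering numbers} if $N(\epsilon,\Psi)\lesssim\epsilon^{-V}$ for some $V$. The \emph{exponent} of $\Psi$ is
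$$\p(\Psi):=\inf\{p>0:\ \Ent(\epsilon,\ac(\Psi))\lesssim\epsilon^{-p}\}.$$
\end{definition}

For measurable functions, the restriction to finite support costs at most a constant factor in $\epsilon$. Indeed, by the law of large numbers a finite strictly $\epsilon$-separated set in any $L_2(P)$ is also separated for some empirical measure.

\begin{definition}
For $n\ge1$ let
$$\delta_n(\Psi):=\sup_Q\min_{\dim\V<n}\sup_{\psi\in\Psi}\|\psi^{\V^\perp}\|_Q,\qquad
\ell_n(\Psi):=\sup_Q\min_{\dim\V<n}w_Q(\Psi^{\V^\perp}).$$
The uniform $\epsilon$-approximation is $M(\epsilon,\Psi):=\min\{n\ge0:\delta_{n+1}(\Psi)\le\epsilon\}$.
\end{definition}

The space $\V$ may depend on $Q$. Note that $M(\epsilon,\Psi)\lesssim\epsilon^{-W}$ is equivalent to $\delta_n(\Psi)\lesssim n^{-1/W}$.

The singular values of a matrix $B$ are $s_1(B)\ge s_2(B)\ge\cdots$. We put $\|B\|_p:=(\sum_js_j^p(B))^{1/p}$ and $\|B\|_\infty:=s_1(B)$. Entrywise products and powers are written $A\circ B$ and $A^{\circ j}$. For a vector $a$, $|a|$ is its Euclidean norm and $D_a$ is the diagonal matrix with diagonal $a$.

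\begin{definition}
A \emph{section} of $\Psi$ is a finite matrix $A=(\psi_j(u_i))_{i,j}$ with $\psi_j\in\Psi$ and $u_i\in\U$, repetitions being allowed. We let $\sigma_n(\Psi)$ be the supremum of $s_n(D_aAD_b)$ over all sections $A$ and all real unit vectors $a,b$.
\end{definition}

When studying $\Psi_1\otimes\cdots\otimes\Psi_d$ we regard each $\Psi_k$ as a dictionary on the product set. This increases none of the above quantities. The tensor is then the set $\Psi_1\cdots\Psi_d$ of pointwise products.

\section{$\epsilon$-approximations and uniform entropy of absolute convex hulls}\label{links.sec}

The following lemma assembles known arguments in the form we need. Parts (iii) and (iv) together are a version of \cite[Theorem 3.1]{vdG}, whose local entropy argument we follow. Part (v) is a consequence of a theorem of Pisier.

\begin{lemma}\label{links.lem}
Let $\Psi$ be a dictionary, $\F=\ac(\Psi)$, $0<p<2$ and $\lambda\ge0$.
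\begin{itemize}
\item[(i)] We have $n\sigma_{2n-1}^2\le\delta_n^2$ and $\delta_{2n+1}^2\le2\sum_{j>n}\sigma_j^2$.
\item[(ii)] If $\Ent(\epsilon,\F)\lesssim\epsilon^{-p}$, then $\sigma_n\lesssim n^{-1/p}$.
\item[(iii)] If $\Psi$ has polynomial covering numbers, then $\ell_n\lesssim\delta_n\log^{1/2}(2/\delta_n)$.
\item[(iv)] If $\ell_n\lesssim n^{1/2-1/p}\log^\lambda(2n)$, then $\Ent(\epsilon,\F)\lesssim\epsilon^{-p}\log^{p\lambda}(1/\epsilon)$.
\item[(v)] If $\Ent(\epsilon,\F)\lesssim\epsilon^{-p}$, then $\ell_n\lesssim n^{1/2-1/p}\log(2n)$.
\end{itemize}
\end{lemma}

\section{Tensors up to the threshold}\label{below.sec}

In this section $X=\Psi_1\otimes\cdots\otimes\Psi_d$ and $\F=\ac(X)$. The assumptions concern one variable at a time. The conclusions concern all joint distributions.

\begin{theorem}\label{log.thm}
Suppose that $M(\epsilon,\Psi_k)\lesssim\epsilon^{-W}$ for all $k$, where $0<W<2$. Then
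$$M(\epsilon,X)\lesssim\epsilon^{-W}\log^{(d-1)(2+W)/2}(1/\epsilon).$$
If the $\Psi_k$ also have polynomial covering numbers, then, with $p=2W/(2+W)$,
$$\Ent(\epsilon,\F)\lesssim\epsilon^{-p}\log^{d-1+p/2}(1/\epsilon).$$
For $W=2$ both statements hold with $d$ in place of $d-1$.
\end{theorem}

For $W<2$ these are exactly the bounds that \cite{vdG} obtains for product measures. The next theorem needs only the entropy of the hulls. In particular, the $\Psi_k$ may themselves be infinite-dimensional convex classes.

\begin{theorem}\label{exp.thm}
Suppose that $\p(\Psi_k)\le p_k$ with $0<p_k<2$ for all $k$. Then
$$\frac2{\p(X)}-1\ \ge\ \min_{\emptyset\ne J\subset[1:d]}\ \prod_{k\in J}\Bigl(\frac2{p_k}-1\Bigr).$$
\end{theorem}

\begin{corollary}\label{below.cor}
Suppose that $\Psi_k\neq\{0\}$ and $\p(\Psi_k)<2$ for all $k$, and that $\p(\Psi_k)\le1$ for all but at most one $k$. Then $\p(X)=\max_k\p(\Psi_k)$.
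\end{corollary}

Indeed, at most one factor in Theorem \ref{exp.thm} is then smaller than $1$, so the minimum is attained at a singleton. For the reverse inequality, take designs under which all variables but one are constant.

\section{Tensors beyond the threshold}\label{above.sec}

\begin{theorem}\label{above.thm}
Let $W>2$, $p=2W/(2+W)$ and
$$\theta:=\frac{2(p-1)}{3-p}=\frac{2(W-2)}{W+6}.$$
There are constants $C$ and $d_0$, depending only on $W$, with the following property. For every $d\ge d_0$ there is a dictionary $\Psi$ with polynomial covering numbers and $M(\epsilon,\Psi)\lesssim\epsilon^{-W}$, for which
\begin{equation}\label{bad.eq}
\frac2{\p(\Psi^{\otimes d})}-1\le Cd^{-\theta}.
\end{equation}
Moreover, $M(\epsilon,\Psi^{\otimes d})\lesssim\epsilon^{-W'}$ is possible only if $W'\ge2d^\theta/C$.
\end{theorem}

Under every product design, these dictionaries satisfy (\ref{vdg.eq}) by \cite{vdG}. The loss is thus caused by dependence alone.

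\begin{corollary}\label{threshold.cor}
For every $p\in(1,2)$ there is a single dictionary $\Psi$ with $\p(\Psi)\le p$ that satisfies (\ref{bad.eq}) for all large $d$. Consequently, for $0<p<2$ the following are equivalent.
\begin{itemize}
\item[(a)] $p\le1$.
\item[(b)] $\p(\Psi\otimes\Psi)\le p$ for every dictionary with $\p(\Psi)\le p$.
\item[(c)] $\sup_d\p(\Psi^{\otimes d})<2$ for every dictionary with $\p(\Psi)\le p$.
\end{itemize}
\end{corollary}

\begin{remark}
For $W>10$ we have $\theta>1$, so that $W'$ exceeds $dW$ for large $d$. Even the dimension $\epsilon^{-dW}$ of a full tensor product of approximating spaces is then insufficient. This is possible because $L_2$-approximations of bounded functions need not be uniformly bounded.
\end{remark}

\begin{remark}
The construction applies a slowly varying entire function, bounded by one on the real line, to the inner products of exponentially many Gaussian vectors. The modulus of the resulting matrix is close to one only on a sparse set of entries. In the $d$-th entrywise power these entries survive, while the phases add up to a rapid oscillation. The main work is to show that the matrix itself is close to low rank under \emph{every} weighting of its rows and columns.
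\end{remark}

\section{The truncated power basis and Vitali total variation}\label{vitali.sec}

Fix an integer $q\ge1$ and let $\Psi:=\{(\cdot-v)_+^{q-1}:v\in[0,1]\}$ on $[0,1]$, with $u_+^0:=1\{u\ge0\}$. Up to closure, $\F=\ac(\Psi^{\otimes d})$ consists of the functions that are $q$-fold integrals, in each variable, of a signed measure with total mass at most one in absolute value. As in \cite{vdG}, this is the class with $q$-th order Vitali total variation at most one, the null space of the mixed derivative being left out.

\begin{lemma}\label{spline.lem}
We have $N(\epsilon,\Psi)\lesssim\epsilon^{-2}$ and $M(\epsilon,\Psi)\lesssim\epsilon^{-2/(2q-1)}$.
\end{lemma}

Hence $p=1/q$, and all these dictionaries are on the good side of the threshold. For $q=1$ the extra logarithm of Theorem \ref{log.thm} can be avoided.

\begin{corollary}\label{vitali.cor}
For all $q\ge1$ and $d\ge2$, as $\epsilon\downarrow0$,
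$$\Ent(\epsilon,\F)\asymp\epsilon^{-1/q}\log^{d-1+\frac1{2q}}(1/\epsilon).$$
\end{corollary}

So no design is worse than Lebesgue measure, up to constants. This cannot be obtained from the supremum norm. In that norm the entropy is infinite for $q=1$, and for $q\ge2$ the periodic class has the larger power $d-1+1/q$ of the logarithm \cite[Theorem 3.3]{MT}.

\begin{corollary}\label{regression.cor}
Let $u^{(1)},\dots,u^{(n)}\in[0,1]^d$, $n\ge2$, be arbitrary points, with empirical measure $Q$. Suppose we observe $f^0\in\F$ at these points with independent standard Gaussian errors. The least squares estimator $\hat f$ over the closure of $\F$ in $L_2(Q)$ satisfies
$$\E\|\hat f-f^0\|_Q^2\le C_{q,d}\ n^{-\frac{2q}{2q+1}}(\log n)^{\frac{2q(d-1)+1}{2q+1}}.$$
\end{corollary}

\section{Conclusion}\label{conclusion.sec}

For exponents up to $1$, tensor models avoid the curse of dimensionality however the variables depend on each other. For larger exponents, the one-dimensional entropy does not guarantee this. Two quantitative questions remain open. First, for $1<p<2$ we have shown only that the smallest possible value of $2/\p(\Psi^{\otimes d})-1$, given $\p(\Psi)\le p$, lies between $(2/p-1)^d$ and $Cd^{-\theta}$. Second, we do not know whether some dictionary needs the extra logarithm in Theorem \ref{log.thm} at $W=2$.

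\section{Proof of Lemma \ref{links.lem}}\label{plinks.sec}

For the inequalities of Dudley, Sudakov and Sudakov--Fernique, and for Gaussian isoperimetry, we refer to \cite{LT}.

Given a section $A$ and unit vectors $a,b$, let $Q$ put mass $a_i^2$ at $u_i$. Then $D_aAD_b$ has the same non-zero singular values as the map
\begin{equation}\label{map.eq}
\beta\mapsto\textstyle\sum_jb_j\beta_j\psi_j\in L_2(Q).
\end{equation}

(i) After projecting out a suitable space of dimension less than $n$, the map (\ref{map.eq}) has Hilbert--Schmidt norm at most $\delta_n$. Hence $\sum_{j\ge n}s_j^2\le\delta_n^2$, which gives the first inequality.

For the second, fix $Q$ and finitely many $\psi_j\in\Psi$. Let $P$ range over the symmetric operators on $L_2(Q)$ with $0\le P\le I$ and trace at most $n$, and let $\nu$ range over probability vectors. By the minimax theorem,
$$\min_P\max_j\langle(I-P)\psi_j,\psi_j\rangle_Q=\max_\nu\min_P\sum_j\nu_j\langle(I-P)\psi_j,\psi_j\rangle_Q\le\sum_{j>n}\sigma_j^2 .$$
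In the last step we took for $P$ the projection on the first $n$ left singular vectors of (\ref{map.eq}) with $b_j=\sqrt{\nu_j}$. By compactness, one $P$ serves all of $\Psi$. Its eigenvectors with eigenvalue at least $1/2$ span a space $\V$ of dimension at most $2n$, and $\|\psi^{\V^\perp}\|_Q^2\le2\langle(I-P)\psi,\psi\rangle_Q$.

(ii) The image of the unit ball under (\ref{map.eq}) lies in $\F$ and contains an $n$-dimensional ball of radius $s_n$. If $s_n>0$, comparing volumes gives $n\log2\le\Ent(s_n/2,\F)\lesssim s_n^{-p}$.

(iii) Apply Dudley's entropy integral to $\Psi^{\V^\perp}$, a set with polynomial covering numbers and radius at most $\delta_n$.

(iv) Fix $Q$, and let $\V$ attain the minimum in the definition of $\ell_n$. Consider the part of $\F$ in a ball of radius $2\epsilon$. Its projection on $\V$ can be covered by $9^n$ balls of radius $\epsilon/2$. By Sudakov's inequality, its projection on $\V^\perp$ can be covered by $\exp(C\ell_n^2/\epsilon^2)$ such balls. Therefore
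$$\Ent(\epsilon,\F)\le\Ent(2\epsilon,\F)+n\log9+C\ell_n^2/\epsilon^2 .$$
For $n=\lceil\epsilon^{-p}\log^{p\lambda}(2/\epsilon)\rceil$ the last term is $O(n)$. Sum over $\epsilon,2\epsilon,4\epsilon,\dots$ and use $\Ent(1,\F)=0$.

(v) Let $e_k$ be the smallest radius for which $2^{k-1}$ balls cover $\F$ in $L_2(Q)$. Theorem 9.1 of \cite{Pis} (see also \cite[Lemma 2.1]{LL}) gives, with universal constants $c$ and $C$,
$$\min_{\dim\V<n}w_Q(\Psi^{\V^\perp})\le C\sum_{k\ge cn}k^{-1/2}(1+\log k)\,e_k .$$
Now insert $e_k\lesssim k^{-1/p}$. \qed

\section{Proofs for the results of Section \ref{below.sec}}

\subsection{Proof of Theorem \ref{log.thm}}

The first lemma is a matrix version of the summation of weak type estimates in \cite{STW}.

\begin{lemma}\label{weak.lem}
Let $0<p<1$ and $\sigma_n(\Psi)\lesssim n^{-1/p}$. Then, uniformly over all sections $A$ of $\Psi$ and all real matrices $B$ of the same size,
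\begin{equation}\label{weak.eq}
s_n(A\circ B)\lesssim n^{-1/p}\|B\|_p .
\end{equation}
\end{lemma}

\begin{proof}
Let $B=\sum_it_ia_ib_i^T$ be the singular value decomposition, with $t_i>0$, and normalize so that $\sum_it_i^p=1$. Then $A\circ B=\sum_it_iD_{a_i}AD_{b_i}$. From the $i$-th summand remove the part belonging to its $\lfloor nt_i^p\rfloor$ largest singular values. The removed parts have total rank at most $n$. Since $p<1$, we have $\sum_{j>x}j^{-1/p}\lesssim x^{1-1/p}$ for all $x>0$. So the remainder has $\|\cdot\|_1$-norm at most a constant times
$$\sum_it_i(nt_i^p)^{1-1/p}=n^{1-1/p}.$$
Its $n$-th singular value is thus $O(n^{-1/p})$, and $s_{2n}(A\circ B)\lesssim n^{-1/p}$. Finally, $s_1(A\circ B)\le\|B\|_2\le1$.
\end{proof}

\begin{lemma}\label{iterate.lem}
Let $0<p\le1$. If each $\Psi_k$ satisfies (\ref{weak.eq}), then $\sigma_n(X)\lesssim n^{-1/p}\log^{(d-1)/p}(2n)$.
\end{lemma}

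\begin{proof}
A section of $X$ has the form $A_1\circ\cdots\circ A_d$, where $A_k$ is a section of $\Psi_k$. Put $B_k:=D_a(A_1\circ\cdots\circ A_k)D_b$. We show by induction that $s_n(B_k)\lesssim n^{-1/p}\log^{(k-1)/p}(2n)$. For $k=1$ this is (\ref{weak.eq}) with $B=ab^T$.

Write $B_k=B'+B''$, where $B'$ carries the $n$ largest singular values. By the induction hypothesis,
$$\|B'\|_p\lesssim\log^{k/p}(2n),\qquad\|B''\|_2\lesssim n^{1/2-1/p}\log^{(k-1)/p}(2n).$$
The entries of $A_{k+1}$ are bounded by one, so $\|A_{k+1}\circ B''\|_2\le\|B''\|_2$. Hence
$$s_{2n-1}(B_{k+1})\le s_n(A_{k+1}\circ B')+n^{-1/2}\|B''\|_2\lesssim n^{-1/p}\log^{k/p}(2n).$$
\end{proof}

\noindent{\bf Finishing the proof of Theorem \ref{log.thm}.}
Since $1/p=1/2+1/W$, Lemma \ref{links.lem}(i) gives $\sigma_n(\Psi_k)\lesssim n^{-1/p}$. For $W<2$, the two lemmas above and Lemma \ref{links.lem}(i) yield
$$\delta_n(X)\lesssim n^{-1/W}\log^{(d-1)/p}(2n).$$
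This is the bound for $M(\epsilon,X)$, because $W/p=(2+W)/2$. Next, $N(\epsilon,X)\le\prod_kN(\epsilon/d,\Psi_k)$, as the centres of the balls can be taken with values in $[-1,1]$. So if the covering numbers are polynomial, Lemma \ref{links.lem}(iii) gives
\begin{equation}\label{ell.eq}
\ell_n(X)\lesssim n^{1/2-1/p}\log^{(d-1)/p+1/2}(2n),
\end{equation}
and Lemma \ref{links.lem}(iv) gives the entropy bound.

For $W=2$ we use the norm $\|B\|_{[n]}:=\sum_{j\le n}s_j(B)$. The singular value decomposition of $B$ and the triangle inequality show that $\|A_k\circ B\|_{[n]}\lesssim\log(2n)\|B\|_1$. In the notation of Lemma \ref{iterate.lem}, we claim that $\|B_k\|_{[n]}\lesssim\log^k(2n)$ for all $n$. This holds for $k=1$. If it holds for $k$, then $s_j(B_k)\lesssim j^{-1}\log^k(2j)$, and
$$\|B_{k+1}\|_{[n]}\lesssim\log(2n)\|B'\|_1+\sqrt n\,\|B''\|_2\lesssim\log^{k+1}(2n).$$
Thus $\sigma_n(X)\lesssim n^{-1}\log^d(2n)$, and we conclude as before. \qed

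\subsection{Proof of Theorem \ref{exp.thm}}

Suppose that $\ell_n(\Psi)\lesssim n^{-\alpha/2}$ with $\alpha>0$. For every design $Q$ and every $K\ge1$, there are mutually orthogonal projections $\Delta_0,\dots,\Delta_K$ of $L_2(Q)$, with sum the identity, such that
\begin{equation}\label{blocks.eq}
\operatorname{rank}\Delta_k\le2^{k+1}\quad(k<K),\qquad
\sup_{\psi\in\Psi}\|\Delta_k\psi\|_Q\lesssim w_Q(\Delta_k\Psi)\lesssim2^{-k\alpha/2}\quad(k\le K).
\end{equation}
To see this, let $\V_k$ attain the minimum in $\ell_{2^k}$ and put $\mathcal E_k:=\V_0+\dots+\V_k$, so that $\mathcal E_0=\{0\}$. Let $\Delta_k$ project on $\mathcal E_{k+1}\cap\mathcal E_k^\perp$ for $k<K$, and let $\Delta_K$ project on $\mathcal E_K^\perp$.

The next lemma approximates one factor under a design that is adapted to the other.

\begin{lemma}\label{step.lem}
Suppose that $\ell_j(\Psi)\lesssim j^{-\alpha/2}$. Let $n=2^K$ with $K\ge1$, and let $\mathcal E\subset L_2(Q)$ have dimension at most $m\le n$. There is a space $\V$ of dimension at most $2Kn$ such that
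$$\|(f\psi)^{\V^\perp}\|_Q\lesssim K\omega\|f\|_Q\qquad(f\in\mathcal E,\ \psi\in\Psi),$$
where $\omega^2:=\min\{1,\max\{(m/n)^\alpha,mn^{-\alpha}\}\}$.
\end{lemma}

\begin{proof}
As $\omega$ increases with $m$, we may assume that $\mathcal E$ has an orthonormal basis $e_1,\dots,e_m$ with $m\ge1$. Let $Q'$ be the design with density $m^{-1}\sum_ie_i^2$ with respect to $Q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{christoffel.eq}
\|fh\|_Q\le\sqrt m\,\|f\|_Q\|h\|_{Q'}\qquad(f\in\mathcal E).
\end{equation}
In particular, multiplication is a well-defined linear map from the Hilbert tensor product $\mathcal E\otimes L_2(Q')$ to $L_2(Q)$.

Take the projections (\ref{blocks.eq}) for $Q'$. For $l<K$, let $\{h_j\}$ be an orthonormal basis of the range of $\Delta_l$. On $\mathcal E\otimes\operatorname{range}\Delta_l$, the multiplication map has rank at most $m2^{l+1}$ and squared Hilbert--Schmidt norm
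$$\sum_{i,j}\|e_ih_j\|_Q^2=m\sum_j\|h_j\|_{Q'}^2\le m2^{l+1}.$$
Let $\V$ be spanned by the first $2n$ left singular vectors of each of these $K$ maps. After projection on $\V^\perp$, the $l$-th map vanishes if $2^l\le n/m$. Otherwise it has squared operator norm at most $m2^l/n$, so that
$$\|(f\,\Delta_l\psi)^{\V^\perp}\|_Q^2\lesssim\frac mn\,2^{l(1-\alpha)}\|f\|_Q^2 .$$
By (\ref{christoffel.eq}), this bound also holds for $l=K$. For $n/m\le2^l\le n$ we have $(m/n)2^{l(1-\alpha)}\le\max\{(m/n)^\alpha,mn^{-\alpha}\}$. Sum over $l$, and combine the result with the trivial bound $\|f\psi\|_Q\le\|f\|_Q$.
\end{proof}

\noindent{\bf Finishing the proof of Theorem \ref{exp.thm}.}
By induction it suffices to treat $d=2$. We may assume that $\Psi_k=-\Psi_k$. Fix $0<\alpha_k<2/p_k-1$. Then $\ell_n(\Psi_k)\lesssim n^{-\alpha_k/2}$ by Lemma \ref{links.lem}(v). Put $\alpha:=\min\{\alpha_1,\alpha_2,\alpha_1\alpha_2\}$.

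Fix $Q$ and $n=2^K$, and take the projections (\ref{blocks.eq}) for $\Psi_1$. For each $k<K$, apply Lemma \ref{step.lem} to $\Psi_2$ and the range of $\Delta_k$, with $m=2^{k+1}$. Call the resulting number $\omega_k$, and put $\omega_K:=1$. If $m=n^t$, then $\omega_k^2m^{-\alpha_1}=n^{-e(t)}$, where
$$e(t)=\begin{cases}t\alpha_1+(1-t)\alpha_2&\text{if }\alpha_2\ge1,\\ t\alpha_1+(\alpha_2-t)_+&\text{if }\alpha_2<1.\end{cases}$$
Checking the end points of the linear pieces shows that $e(t)\ge\alpha$ on $[0,1]$. Hence $\omega_k2^{-k\alpha_1/2}\lesssim n^{-\alpha/2}$ for all $k\le K$. The operator $\Omega_1:=\sum_k\omega_k\Delta_k$ therefore satisfies
$$w_Q(\Omega_1\Psi_1)\lesssim Kn^{-\alpha/2}.$$
Construct $\Omega_2$ in the same way, with the roles of the two dictionaries exchanged.

Let $\V$ be the sum of all the spaces supplied by Lemma \ref{step.lem} in both constructions, so that $\dim\V\le4K^2n$. For every $f\in L_2(Q)$ and $g\in\Psi_2$,
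$$\|(fg)^{\V^\perp}\|_Q\lesssim K\sum_k\omega_k\|\Delta_kf\|_Q\lesssim K^{3/2}\|\Omega_1f\|_Q .$$
The symmetric statement holds with $\Omega_2$. Since $fg-f'g'=(f-f')g+f'(g-g')$, we obtain for $f,f'\in\Psi_1$ and $g,g'\in\Psi_2$ that
$$\|(fg-f'g')^{\V^\perp}\|_Q^2\lesssim K^3\bigl(\|\Omega_1(f-f')\|_Q^2+\|\Omega_2(g-g')\|_Q^2\bigr).$$
The Sudakov--Fernique inequality now gives
$$w_Q(X^{\V^\perp})\lesssim K^{3/2}\bigl(w_Q(\Omega_1\Psi_1)+w_Q(\Omega_2\Psi_2)\bigr)\lesssim K^{5/2}n^{-\alpha/2}.$$
So $\ell_j(X)\lesssim j^{-\alpha/2}\log^{\alpha+5/2}(2j)$, and Lemma \ref{links.lem}(iv) gives $\p(X)\le2/(1+\alpha)$. Let $\alpha_k\uparrow2/p_k-1$. \qed

\section{Proofs for the results of Section \ref{above.sec}}

We begin with a property of Gaussian samples. Every subsample, however it is chosen, is a small perturbation of one that looks sub-Gaussian in all directions.

\begin{lemma}\label{sample.lem}
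Let $m$ be larger than a universal constant, let $4\le n\le e^{m/6}$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^m$. With probability at least $1-1/n$, the following hold for every $R\subset[1:n]$ of cardinality $r\ge1$.
\begin{itemize}
\item[(a)] $|\sum_{x\in R}g_x|^2\le2rm+12r^2\log n$. In particular, $|g_x|\le2\sqrt m$ for all $x$.
\item[(b)] We can write $g_x=g_x'+g_x''$ for $x\in R$, where $\sum_{x\in R}|g_x''|^2\le6r\log n$ and the $g_x'$ have the following property. For each $v\in\R^m$ there is a set $J(v)\subset R$ with at most $m^2$ elements such that, with a universal constant $C_0$,
$$\Bigl(\frac1r\sum_{x\in R\setminus J(v)}\langle g_x',v\rangle^{2j}\Bigr)^{1/(2j)}\le C_0\sqrt j\,|v|\qquad\text{for all }j\ge1.$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a $1/(2\sqrt m)$-net of the unit sphere with at most $(5\sqrt m)^m$ points. Let $\mathcal G_r\subset\R^{mr}$ be the closed set of all $(z_1,\dots,z_r)$ with $\max_x|z_x|\le2\sqrt m$ and
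$$\#\{x:|\langle z_x,v\rangle|>t\}\le2re^{-t^2/2}+m^2\qquad(v\in\mathcal N,\ t=0,1,2,\dots).$$
Only the values $t\le2\sqrt m$ matter here. For independent standard Gaussian $z_x$, the count $Y$ on the left is binomial with success probability at most $e^{-t^2/2}$. Hence $\E e^Y\le\exp(2re^{-t^2/2})$, and each inequality fails with probability at most $e^{-m^2}$. The condition on the norms fails with probability at most $ne^{-m/2}$. So $\mathcal G_r$ has Gaussian measure at least $1/2$.

By Gaussian isoperimetry, for fixed $R$ the distance from $(g_x)_{x\in R}$ to $\mathcal G_r$ exceeds $\sqrt{6r\log n}$ with probability at most $n^{-3r}$. Likewise, $|\sum_{x\in R}g_x|/\sqrt r$ exceeds $\sqrt m+\sqrt{6r\log n}$ with probability at most $n^{-3r}$. There are at most $n^r$ sets of cardinality $r$, and $2\sum_{r\ge1}n^{-2r}\le1/n$. Outside these events (a) holds, and we let $(g_x')$ be a nearest point of $\mathcal G_r$.

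Let $v$ be any unit vector. Comparing with the nearest point of $\mathcal N$, we see that at most $2re^{-t^2/2}+m^2$ of the numbers $|\langle g_x',v\rangle|$ exceed $t+1$. Let $J(v)$ index the $\min\{r,m^2\}$ largest ones. Of the others, at most $2re^{-t^2/2}$ exceed $t+1$. The average in (b) is therefore at most $1+2\sum_{t\ge0}(t+2)^{2j}e^{-t^2/2}\le(C_0\sqrt j)^{2j}$.
\end{proof}

We shall use the factorization norm of a real or complex matrix,
$$\gamma(B):=\inf\{\max_x|a_x|\max_y|b_y|:\ B_{xy}=\langle a_x,b_y\rangle\text{ for all }x,y\}.$$
It is a norm, and it is bounded by the largest Euclidean norm of a row, and also by that of a column. We need the standard inequalities
\begin{equation}\label{gamma.eq}
\gamma(B\circ B')\le\gamma(B)\gamma(B'),\qquad\|B\circ B'\|_p\le\gamma(B)\|B'\|_p\quad(1\le p\le\infty).
\end{equation}
In particular, a matrix indexed by $R\times S$ satisfies $\|B\|_p\le\gamma(B)\sqrt{|R||S|}$.

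\medskip\noindent{\bf The matrix.}
Fix $p\in(1,2)$, and let $p':=p/(p-1)>2$. Put
$$\kappa:=10^{-4},\qquad C_1:=\max\{5,3C_0\},\qquad c_0:=(100C_1)^{-p'}.$$
For a fixed $\tau\in(0,1]$ and large $m$, put
$$L:=\tau m,\qquad T:=c_0\tau^{p'}m,\qquad n:=\lfloor e^{\kappa L}\rfloor,$$
and define the entire function
$$\phi(z):=\exp\bigl(-T(1-z/L)^2+\mathrm i\,Tz/L\bigr).$$
Given vectors $g_x,h_y\in\R^m$ with $x,y\in[1:n]$, let $Z_{xy}:=\langle g_x,h_y\rangle$ and $A_{xy}:=\phi(Z_{xy})$. Then $|A_{xy}|\le1$. Let $\Psi_m$ be the dictionary on $[1:n]$ that consists of the columns of $\operatorname{Re}A$ and $\operatorname{Im}A$.

In the next two lemmas, both $(g_x)$ and $(h_y)$ are assumed to satisfy (a) and (b) of Lemma \ref{sample.lem}.

\begin{lemma}\label{upper.lem}
For all real unit vectors $a,b$ we have $\|D_aAD_b\|_p\le16m^2$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum of $\|A_{R\times S}\|_p/\sqrt{|R||S|}$ over all non-empty $R,S\subset[1:n]$. Fix a pair $R,S$ attaining it, and put $\nu:=\sqrt{|R||S|}$.

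{\it Step 1: splitting $Z$.} Take the decompositions (b) for $R$ and for $S$. Let $R'$ and $S'$ consist of the indices with $|g_x''|^2\le96\log n$ and $|h_y''|^2\le96\log n$, respectively. Then $|R\setminus R'|\le|R|/16$ and $|S\setminus S'|\le|S|/16$. On $R'\times S'$ we have $Z=Z'+Z''$, where
$$Z'_{xy}:=\langle g_x',h_y\rangle+\langle g_x'',h_y'\rangle,\qquad Z''_{xy}:=\langle g_x'',h_y''\rangle .$$
Since $96\log n\le L/100\le m$, we get
$$|g_x''|\le\sqrt m,\qquad\gamma(Z'')\le L/100,\qquad\gamma(Z')\le\gamma(Z)+\gamma(Z'')\le5m .$$

Call $(x,y)\in R'\times S'$ exceptional if $x\in J(h_y)$ or $y\in J(g_x'')$, where the first set refers to $(g_x')$ and the second to $(h_y')$. The first condition selects at most $m^2$ entries per column, and the second at most $m^2$ per row. So a matrix supported on the exceptional pairs, with entries of modulus at most one, has $\gamma\le2m$. Let $G$ be the indicator matrix of the other pairs in $R'\times S'$. Then $\gamma(G)\le1+2m\le3m$.

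{\it Step 2: powers of $Z$.} By (\ref{gamma.eq}), and by (b) together with Minkowski's inequality, we have for $j\ge1$
$$\|(Z')^{\circ j}\circ G\|_1\le3m(5m)^j\nu,\qquad\|(Z')^{\circ j}\circ G\|_2\le(3C_0\sqrt{jm})^j\nu .$$
H\"older's inequality $\|B\|_p\le\|B\|_1^{1-2/p'}\|B\|_2^{2/p'}$ gives
$$\|(Z')^{\circ j}\circ G\|_p\le3m\rho_j^j\,\nu,\qquad\rho_j:=C_1m\Bigl(\frac jm\Bigr)^{1/p'}=\frac L{100}\Bigl(\frac jT\Bigr)^{1/p'}.$$
For $j=0$ this holds with $\rho_0^0:=1$. Put $\eta_j:=\max\{1,j/T\}^{1/2}$. Expand $(Z'+Z'')^{\circ j}$ by the binomial formula, and use (\ref{gamma.eq}) for the powers of $Z''$. Since $\rho_j$ increases with $j$ and $p'>2$, we obtain
\begin{equation}\label{powers.eq}
\|Z^{\circ j}\circ G\|_p\le3m(\rho_j+L/100)^j\nu\le3m(\eta_jL/50)^j\nu .
\end{equation}

{\it Step 3: summing the Taylor series.} Write $\phi(z)=\sum_j\phi_jz^j$. On the circle $|z|=\eta_jL/10$,
$$\log|\phi(z)|\le-T+3T|z|/L+T|z|^2/L^2\le-T+0.31\,T\eta_j^2\le0.31\,j .$$
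Cauchy's estimate gives $|\phi_j|(\eta_jL/50)^j\le(e^{0.31}/5)^j\le2^{-j}$. By (\ref{powers.eq}), $\|A\circ G\|_p\le6m\nu$. Adding the exceptional pairs gives $\|A_{R'\times S'}\|_p\le8m\nu$.

The rest of $R\times S$ is the union of $(R\setminus R')\times S$ and $R'\times(S\setminus S')$. By the definition of $\Lambda$, each of these contributes at most $\Lambda\nu/4$. Hence $\Lambda\le8m+\Lambda/2$, that is, $\Lambda\le16m$.

{\it Step 4: general weights.} Changing signs and relabelling, we may assume that $a_1\ge\dots\ge a_n\ge a_{n+1}:=0$. Then $a=\sum_k(a_k-a_{k+1})1_{[1:k]}$, and
$$\sum_k(a_k-a_{k+1})\sqrt k=\sum_ka_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log n}.$$
Treat $b$ in the same way. The triangle inequality yields $\|D_aAD_b\|_p\le\Lambda(1+\log n)\le16m^2$.
\end{proof}

\begin{lemma}\label{cover.lem}
We have $N(\epsilon,\Psi_m)\le C\epsilon^{-V}$ for $0<\epsilon\le1$, with $C$ and $V$ not depending on $m$.
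\end{lemma}

\begin{proof}
For $\epsilon\le2e^{-T/4}$, use $|\Psi_m|\le2n\le2(2/\epsilon)^{4\kappa L/T}$ and note that $L/T$ does not depend on $m$.

For larger $\epsilon$, replace by zero all entries of $A$ with $Z_{xy}\le L/2$. This changes each entry by at most $e^{-T/4}\le\epsilon/2$. Let $k:=\lceil8/\tau\rceil$. If $|R|=|S|=k$, then (a) gives
$$\sum_{x\in R,\,y\in S}Z_{xy}\le2km+12k^2\log n<k^2L/2 .$$
So no $k\times k$ submatrix of the modified matrix has all its entries non-zero.

Suppose that the subgraphs of the columns of its real part shatter $2k$ points $(x_i,t_i)$. The $x_i$ are necessarily distinct. For each $i$, one of the outcomes $\psi(x_i)>t_i$ and $\psi(x_i)\le t_i$ forces $\psi(x_i)\ne0$. Prescribing this outcome for $i\le k$ leaves at least $2^k\ge k$ columns that are non-zero at $x_1,\dots,x_k$, which is a contradiction. The same argument applies to the imaginary part. Both are thus VC-subgraph classes of index at most $2k$, and \cite[Theorem 2.6.7]{vdVW} bounds their uniform covering numbers by $C_k\epsilon^{-4k}$.
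\end{proof}

\begin{lemma}\label{lower.lem}
Let $\tau:=(c_0d)^{-\theta}$, with $d$ so large that $16\tau/\kappa<1$. For every large $m$ there are vectors $(g_x)$ and $(h_y)$ satisfying (a) and (b) such that
$$\|A^{\circ d}/n\|_r\ge n^{(2/r-1)/8-2\tau/\kappa}\qquad\text{for all }r\in(1,2).$$
\end{lemma}

\begin{proof}
Let all the vectors be independent and standard Gaussian. Since $1/\theta=p'-3/2$, we have $dT/L=dc_0\tau^{p'-1}=\sqrt\tau$. Therefore
$$A_{xy}^d=|A_{xy}|^dU_{xy},\qquad U_{xy}:=e^{\mathrm i\sqrt\tau Z_{xy}},\qquad|A_{xy}|^d=e^{-\sqrt\tau(L-Z_{xy})^2/L}.$$

First consider the phases. Separating the terms with $x=x'$ or $y=y'$, we find
$$\E\|U\|_4^4=\sum_{x,x',y,y'}\E\,e^{\mathrm i\sqrt\tau\langle g_x-g_{x'},h_y-h_{y'}\rangle}\le2n^3+n^4(1+4\tau)^{-m/2}\le3n^3,$$
because $(1+4\tau)^{-m/2}\le e^{-L/2}\le1/n$. So $\|U\|_\infty\le n^{7/8}$ with probability at least $1-3n^{-1/2}$.

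Next let $Y:=n^{-2}\sum_{x,y}|A_{xy}|^d\in[0,1]$. With probability at least $1/2$ we have $m/2\le|h_y|^2\le2m$. Given such an $h_y$, the variable $Z_{xy}$ falls in $[L-1,L]$ with probability at least $(4\pi m)^{-1/2}e^{-\tau L}$, and in that case $|A_{xy}|^d\ge1/e$. Hence $\E Y\ge2n^{-2\tau/\kappa}$ for large $m$. It follows that $Y\ge n^{-2\tau/\kappa}$ with probability at least $n^{-2\tau/\kappa}\ge n^{-1/8}$.

For large $m$ this exceeds $3n^{-1/2}+2/n$. So there is a realization for which (a), (b) and the bounds for $U$ and $Y$ all hold. Let $r':=r/(r-1)$. As $\|U/n\|_2=1$, trace duality gives
$$Y\le\|A^{\circ d}/n\|_r\,\|U/n\|_{r'}\le\|A^{\circ d}/n\|_r\,\|U/n\|_\infty^{2/r-1}\le\|A^{\circ d}/n\|_r\ n^{-(2/r-1)/8}.$$
\end{proof}

\noindent{\bf Finishing the proof of Theorem \ref{above.thm}.}
Take $\tau$ and, for each $m\ge m_0$, the vectors as in Lemma \ref{lower.lem}. Place the dictionaries $\Psi_m$ on disjoint sets, extend their functions by zero, and let
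$$\Psi:=\bigcup_{m\ge m_0}m^{-4}\Psi_m .$$
The blocks with $m^{-4}\le\epsilon$ lie in one ball of radius $\epsilon$. So $\Psi$ has polynomial covering numbers, by Lemma \ref{cover.lem}.

In a weighted section, repeated rows or columns can be merged by adding their squared weights, and this does not change the non-zero singular values. Lemma \ref{upper.lem} therefore shows that every section $B$ of $\Psi$ satisfies $\|D_aBD_b\|_p\le\sum_m32m^{-2}$. Thus $\sigma_j(\Psi)\lesssim j^{-1/p}$, and Lemma \ref{links.lem}(i) gives $M(\epsilon,\Psi)\lesssim\epsilon^{-W}$.

Now suppose that $\p(\Psi^{\otimes d})<r$ for some $r\in(1,2)$. By Lemma \ref{links.lem}(ii), $\sum_j\sigma_j^r(\Psi^{\otimes d})<\infty$. Expanding $(\operatorname{Re}A+\mathrm i\operatorname{Im}A)^{\circ d}$ writes $m^{-4d}A^{\circ d}$ as a combination, with coefficients of modulus one, of $2^d$ sections of $\Psi^{\otimes d}$ at the points $(x,\dots,x)$. Hence $\|A^{\circ d}/n\|_r\lesssim m^{4d}$. Since $n$ grows exponentially with $m$, Lemma \ref{lower.lem} forces $2/r-1\le16\tau/\kappa$. As $16\tau/\kappa<1$, this proves (\ref{bad.eq}) with $C=16c_0^{-\theta}/\kappa$.

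Finally, $\Psi^{\otimes d}$ has polynomial covering numbers. So if $M(\epsilon,\Psi^{\otimes d})\lesssim\epsilon^{-W'}$, parts (iii) and (iv) of Lemma \ref{links.lem} give $2/W'\le2/\p(\Psi^{\otimes d})-1\le Cd^{-\theta}$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{threshold.cor}.}
Let $\Psi^{(d)}$, $d\ge d_0$, be the dictionaries of Theorem \ref{above.thm}, placed on disjoint sets, and let $\F_d$ be their absolute convex hulls. Put $h(\epsilon):=\epsilon^{-p}\log(2+1/\epsilon)$. By Lemma \ref{links.lem}, $\Ent(\epsilon,\F_d)\le C_dh(\epsilon)$ for all $\epsilon>0$, with some $C_d\ge1$. Choose $t_d\in(0,2^{-d}]$ with $\sum_dC_d(2^dt_d)^p<\infty$, and let $\Psi:=\bigcup_dt_d\Psi^{(d)}$. Then $\ac(\Psi)\subset\sum_dt_d\F_d$, and
$$\Ent(\epsilon,\ac(\Psi))\le\sum_d\Ent\bigl(\epsilon/(2^dt_d),\F_d\bigr)\lesssim h(\epsilon).$$
So $\p(\Psi)\le p$. Since $\Psi^{\otimes d}$ contains a multiple of $(\Psi^{(d)})^{\otimes d}$, (\ref{bad.eq}) holds for all $d\ge d_0$.

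Thus (c) fails for $p>1$. Let $j\ge0$ be the first index with $\p(\Psi^{\otimes2^{j+1}})>p$. Then the dictionary $\Psi^{\otimes2^j}$ violates (b). For $p\le1$, both (b) and (c) follow from Theorem \ref{exp.thm}. \qed

\section{Proofs for the results of Section \ref{vitali.sec}}\label{pvitali.sec}

{\bf Proof of Lemma \ref{spline.lem}.}
The functions $\psi_v:=(\cdot-v)_+^{q-1}$ are monotone in $v$ and take values in $[0,1]$. Hence $\|\psi_v-\psi_{v'}\|_Q^2\le|\int\psi_v\,dQ-\int\psi_{v'}\,dQ|$, which gives the covering bound.

Cut $[0,1]$ at the multiples of $1/n$ and at the quantiles of $Q$ of order $l/n$, $l\in[1:n]$. Each open interval between consecutive cuts has length and mass at most $1/n$. Let $\V$ consist of the functions that are polynomials of degree less than $q$ on each of these intervals, with arbitrary values at the cuts. Then $\dim\V\lesssim n$. The function $\psi_v$ is such a polynomial on all intervals but at most one, and on that one it is bounded by $n^{-(q-1)}$. So $\|\psi_v^{\V^\perp}\|_Q\le n^{-(q-1/2)}$. \qed

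\medskip\noindent{\bf Proof of Corollary \ref{vitali.cor}.}
For $q\ge2$ the upper bound is Theorem \ref{log.thm}. For $q=1$ we use the weak type inequality for triangular truncation \cite{GK,DDPS}: the strictly lower triangular part of a square matrix $B$ has $n$-th singular value at most $C\|B\|_1/n$, with a universal constant $C$.

A section of $\Psi$ has entries $1\{u_i\ge v_j\}$. List the $u_i$ and $v_j$ together in increasing order, with the $v_j$ first in case of ties. Pad $B$ with zeros to obtain a square matrix indexed by this list. Then $A\circ B$ becomes its strictly lower triangular part. So (\ref{weak.eq}) holds with $p=1$, and Lemma \ref{iterate.lem} leads to (\ref{ell.eq}) and to the upper bound as before.

For the lower bound, let $\mathbf W$ be the class of periodic functions obtained by convolving the unit ball of $L_1$ with the $d$-fold tensor of the Bernoulli kernel of order $q$. Its $k$-th entropy number in $L_2$ is of order $k^{-q}(\log k)^{q(d-1)+1/2}$. For $d=2$ this is in \cite{KT}, and for $d\ge3$ it is \cite[Theorem 3.2]{MT}, which rests on \cite{BNU}. So the entropy of $\mathbf W$ has the order stated in the corollary.

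With period one, the kernel is $1+cB_q(\{u-v\})$, where $c$ is a constant, $B_q$ is the Bernoulli polynomial and $\{\cdot\}$ is the fractional part. For $|t|<1$ we have $B_q(\{t\})=B_q(t+1)-qt_+^{q-1}$. Thus the kernel is a multiple of $\psi_v(u)$ plus a polynomial in $u$ with bounded coefficients. Expanding the tensor, we see that $\mathbf W$ lies in the closure of a constant multiple of a finite sum of classes. One of these is $\F$. Each of the others is a monomial times a class of the same type as $\F$ in fewer than $d$ variables, and by the upper bound its entropy is of smaller order. The lower bound for $\F$ follows for Lebesgue measure, and hence for the uniform entropy. \qed

\medskip\noindent{\bf Proof of Corollary \ref{regression.cor}.}
Let $X=\Psi^{\otimes d}$, and let $\V$ attain the minimum in $\ell_k(X)$ for the design $Q$. The definition of $\hat f$ gives, for a standard Gaussian vector $\xi$ in $L_2(Q)$,
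$$\|\hat f-f^0\|_Q^2\le\frac2{\sqrt n}\langle\xi,\hat f-f^0\rangle_Q\le\frac2{\sqrt n}\|\xi^{\V}\|_Q\|\hat f-f^0\|_Q+\frac4{\sqrt n}\sup_{f\in X}|\langle\xi,f^{\V^\perp}\rangle_Q| .$$
Hence $\E\|\hat f-f^0\|_Q^2\le4k/n+8\ell_k(X)/\sqrt n$. Insert (\ref{ell.eq}) with $p=1/q$, and take $k$ of order $n^{1/(2q+1)}(\log n)^{(2q(d-1)+1)/(2q+1)}$. \qed

\end{document}
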